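# The Limits of Submodular Bundling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghamami and Glasserman (2019) observe that trades can always be merged into at least two bundles on which portfolio standard deviation is submodular. We determine how far this guarantee can be raised. Consider $N$ trades whose covariance matrix has condition number at most $\kappa$, where $1<\kappa\le N^{1/2-\delta}$ for a fixed $\delta>0$. The largest number of bundles that can always be achieved is of order $\min\{N,\sqrt{N/(\kappa(\kappa-1))}\}$. For larger $\kappa$, this expression, floored at two, is correct up to a polylogarithmic factor, and for $\kappa>1+\sqrt N$ the answer is exactly two. The upper bounds come from explicit matrices. The lower bound is an existence result that holds simultaneously for any fixed number of covariance matrices. To prove it, we extend the recent solution of the Komlós problem to allow a fixed number of quadratic constraints.

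**Keywords:** risk • correlation • submodularity • discrepancy

## 1. Introduction

This paper asks how much freedom a derivatives dealer must give up to make its margin requirements submodular.

The question comes from Ghamami and Glasserman (2019). A dealer divides a set $S$ of $N$ trades between two channels, such as a clearinghouse and the bilateral market, and pays a total margin $F(A)+G(S\setminus A)$. If $F$ and $G$ are submodular, an optimal split can be computed efficiently and supported by per-trade cost attributions. The leading margin function is portfolio standard deviation, which is submodular only for special covariance matrices.

One remedy they consider is *bundling*, under which the dealer commits to keeping certain groups of trades together. Their Proposition 2.3 shows that every covariance matrix has a submodular bundling with at least two bundles. Two bundles leave only four of the original $2^N$ allocations, so it is natural to ask how many more can be kept.

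We answer this question in terms of the condition number $\kappa$, the parameter that bounds departures from submodularity in their Proposition 2.12. For fixed $\delta>0$, the worst case is as follows.

| Bound on the condition number | Number of bundles that can be guaranteed |
|---|---|
| $\kappa-1\le 1/N$ | $\Theta(N)$ |
| $1/N\le\kappa-1\le 1$ | $\Theta(\sqrt{N/(\kappa-1)})$ |
| $2\le\kappa\le N^{1/2-\delta}$ | $\Theta_\delta(\sqrt N/\kappa)$ |
| $\kappa>1+\sqrt N$ | exactly $2$ |

Thus a stationary covariance matrix whose eigenvalues agree to within one percent can force the dealer down to $O(\sqrt N)$ bundles. No matrix of bounded condition number is worse by more than a constant factor.

The upper bounds apply to all partitions, however unequal the bundles. They use slowly decaying correlations that no fine partition can keep away from the boundaries between bundles. For the lower bound, we remove the component of risk aligned with the whole book. We then choose $K$ bundles whose normalized residual covariances all lie close to prescribed values. The error in each cross covariance is bounded by a constant when $K\ge N^\delta$.

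The closest earlier results give sufficient conditions for submodularity of the unbundled standard deviation; see Zhang et al. (2018) and Section 2 of Ghamami and Glasserman (2019). Atamtürk and Gómez (2020) exploit submodularity in conic quadratic optimization. Wang and Yu (2026) study risk measures that are submodular on a different lattice, that of random variables. We know of no earlier improvement on the guarantee of two bundles, and no earlier upper bound.

Our construction relies on the vector balancing theorem with which Guo et al. (2026) proved the Komlós conjecture; see also Karingula and Lovett (2026). That theorem controls linear functions of a sign vector, whereas the variance of a bundle is quadratic. Proposition 4.1 supplies the extension we need. Its proof borrows several devices:

- iterated rounding (Beck and Fiala 1981) and binary rounding (Lovász et al. 1986);
- directions whose covariance is dominated by a multiple of its diagonal (Bansal and Garg 2017);
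- leverage score reweighting (Cohen et al. 2015);
- the minimax passage from convex bodies to subgaussian distributions (Dadush et al. 2019).

Section 2 states the main result. Section 3 gives the examples, and Section 4 gives the matching construction. The longer proofs appear in the appendices.

## 2. The Number of Bundles

Let $S=\{1,\dots,N\}$ with $N\ge3$, and write $x_A$ for the indicator vector of $A\subseteq S$. For a vector $f$ and a matrix $H$, put $f(A)=f^\top x_A$ and $H(A,B)=x_A^\top Hx_B$. A covariance matrix $\Sigma$ defines the standard deviation $\sigma(A)=\Sigma(A,A)^{1/2}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the sum of singular values.

A *bundling* is a partition of $S$ into nonempty sets $B_1,\dots,B_K$. We require the bundles to cover $S$ because every trade must be allocated. The bundling is *submodular* if $J\mapsto\sigma(\bigcup_{a\in J}B_a)$ is submodular on the subsets of $\{1,\dots,K\}$.

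Let $K^*(\Sigma)$ be the largest number of bundles in a submodular bundling. The triangle inequality gives $K^*(\Sigma)\ge2$. For $\kappa>1$, let $K^*(N,\kappa)$ be the minimum of $K^*(\Sigma)$ over positive definite $N\times N$ matrices with $\lambda_{\max}/\lambda_{\min}\le\kappa$. Throughout, set

$$
\varepsilon=\kappa-1,\qquad \Lambda=\min\left\{N,\sqrt{\frac{N}{\kappa\varepsilon}}\right\}.
$$

**Proposition 2.1.** (i) *For an absolute constant $C$, we have $K^*(N,\kappa)\le C(1+\Lambda)$. If $\kappa>1+\sqrt N$, then $K^*(N,\kappa)=2$.*

(ii) *For each $r\ge1$ there are constants $c,C>0$, depending only on $r$, with the following property. If $\Lambda\ge C(\log N)^C$, then any $r$ positive definite $N\times N$ matrices with condition numbers at most $\kappa$ have a common submodular bundling with at least*

$$
c\,\Lambda\left(\frac{\log\Lambda}{\log N}\right)^{1/4}
$$

*bundles.*

Taking $r=2$ makes the margin functions of both channels submodular at once. Taking $r=1$ gives matching bounds.

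**Corollary 2.1.** *For each $\delta\in(0,1/2)$ there is a $c_\delta>0$ such that*

$$
c_\delta\Lambda\le K^*(N,\kappa)\le C\Lambda\qquad\text{whenever }1<\kappa\le N^{1/2-\delta}.
$$

*For every $\kappa>1$, $K^*(N,\kappa)$ is within a factor $C(\log N)^C$ of $\max\{2,\Lambda\}$. Here $C$ is absolute.*

**Proof.** In the first range $\Lambda\ge N^\delta$, so part (ii) applies for all but finitely many $N$. Whenever part (ii) does not apply, use $K^*\ge2$. □

## 3. Matrices That Resist Bundling

### 3.1. One Outlying Trade

Proposition 2.7 of Ghamami and Glasserman (2019) shows that an exchangeable matrix remains submodular after a diagonal perturbation of limited size. Just beyond their limit, the number of bundles can fall from $N$ to two.

**Proposition 3.1.** *Let $\Sigma=I+\rho\mathbf 1\mathbf 1^\top+\xi e_1e_1^\top$ with $\rho,\xi>0$. Then $K^*(\Sigma)=N$ if $4\rho\xi\le1$, and $K^*(\Sigma)=2$ if $4\rho\xi>1$.*

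**Proof.** The first case is their result. In the second, $\sigma(A)=g(|A|)$ for every $A$ containing trade 1, where $g(t)=\sqrt{\xi+t+\rho t^2}$. We have $g''=(4\rho\xi-1)/(4g^3)>0$. Suppose the bundle containing trade 1 has size $n$ and there are two other bundles, of sizes $n'$ and $n''$. Strict convexity gives

$$
g(n+n'+n'')+g(n)>g(n+n')+g(n+n''),
$$

which violates submodularity. □

### 3.2. Slowly Decaying Correlations

For a bundling, let $d_a=\sigma(S)-\sigma(S\setminus B_a)$. For $a\ne b$, expanding the variances gives

$$
\sigma^2(S\setminus(B_a\cup B_b))=(\sigma(S)-d_a-d_b)^2+2\Sigma(B_a,B_b)-2d_ad_b .
$$

Submodularity requires $\sigma(S\setminus(B_a\cup B_b))\le\sigma(S)-d_a-d_b$. Squaring, as in Proposition 2.10 of Ghamami and Glasserman (2019), we obtain the necessary condition

$$
\Sigma(B_a,B_b)\le d_ad_b,\qquad a\ne b. \tag{1}
$$

We therefore want a matrix of bounded norm for which some two bundles must be appreciably correlated. Let $H_m$ be the $m\times m$ matrix with unit diagonal and off-diagonal entries $|i-j|^{-3/2}/6$. Because $2\sum_{j\ge1}j^{-3/2}<6$, its row sums lie in $[1,2]$ and its eigenvalues lie in $[0,2]$.

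**Lemma 3.1.** *Let $B_1,\dots,B_k$ be disjoint nonempty subsets of $\{1,\dots,m\}$, and let $t\ge0$. If $H_m(B_a,B_b)\le t|B_a||B_b|$ for all $a\ne b$, then $k\le1+26m\sqrt t$.*

**Proof.** Extend the index range to $\{1,\dots,m'\}$, where $m\le m'<2m$ and $m'$ is a power of two. For a dyadic interval $J$, put

$$
\varphi(J)=\max_a\frac{|B_a\cap J|}{|B_a|}.
$$

We claim that if $J$ has halves $J'$ and $J''$, then

$$
\varphi(J')+\varphi(J'')-\varphi(J)\le\sqrt{6t}\,|J|^{3/4}. \tag{2}
$$

If one set attains both maxima, the left side is zero. Otherwise the maxima are attained by distinct sets, and the hypothesis gives $\varphi(J')\varphi(J'')|J|^{-3/2}/6\le t$. The left side of (2) is at most $\min\{\varphi(J'),\varphi(J'')\}$, so the claim follows.

Now sum (2) over all dyadic intervals of length at least two. The values of $\varphi$ on singletons sum to $k$, and its value on the full range is 1. Hence

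$$
k-1\le\sqrt{6t}\,m'\sum_{j\ge1}2^{-j/4}\le26m\sqrt t. \qquad\square
$$

For small $\kappa$, it suffices to add a multiple of $H_N$ to the identity. For large $\kappa$, we place the correlations on about $4N/\kappa^2$ trades and add a weak market factor. The factor prevents the dealer from escaping Lemma 3.1 by putting all of these trades in one bundle.

**Proposition 3.2.** *The following matrices have all their eigenvalues in $[1,\kappa]$.*

(i) *If $\varepsilon\le2$ and $\Sigma=I+(\varepsilon/2)H_N$, then $K^*(\Sigma)\le1+184\sqrt{N/\varepsilon}$.*

(ii) *If $\varepsilon>2$, $m=\lceil4N/\varepsilon^2\rceil$, and*

$$
\Sigma=I+\frac{\varepsilon}{2N}\mathbf 1\mathbf 1^\top+\frac\varepsilon4\begin{pmatrix}H_m&0\\0&0\end{pmatrix},
$$

*then $K^*(\Sigma)\le19+442\sqrt m$.*

Together with $K^*\le N$, these bounds prove the first assertion of Proposition 2.1(i). For the second, apply Proposition 3.1 with $\rho N=\xi=\varepsilon/2$. The eigenvalues then lie in $[1,\kappa]$, and $4\rho\xi=\varepsilon^2/N>1$.

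## 4. Constructing Submodular Bundlings

In this section and Appendix B, all constants, including those in $O(\cdot)$, depend only on the number $r$ of matrices.

### 4.1. Balancing with Quadratic Constraints

The basic step splits a set in two. It balances many linear functions and a few quadratic forms while retaining enough randomness for later steps.

**Proposition 4.1.** *There is a constant $c_0\ge1$ with the following property. Let $M_1,\dots,M_r$ be symmetric $n\times n$ matrices with zero diagonal and norm at most 1. Let $W$ have $n$ columns, each of norm at most 1, and at most $d$ rows, where $d\ge\max\{1,\log n\}$. Then there is a random $\chi\in\{-1,1\}^n$ that always satisfies*

$$
\|W\chi\|_\infty\le c_0,\qquad|\chi^\top M_j\chi|\le c_0d\quad(j=1,\dots,r),
$$

*and for which*

$$
\mathbb E\exp(a^\top\chi)\le\exp(c_0\|a\|^2)\qquad\text{for all }a\in\mathbb R^n. \tag{3}
$$

### 4.2. Proportional Bundles

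Scale $\Sigma$ so that $I\preceq\Sigma\preceq\kappa I$, and put $\Omega=\Sigma-I$. Let $z=\Omega\mathbf 1/\sqrt{\mathbf 1^\top\Omega\mathbf 1}$, with $z=0$ if the denominator vanishes. The Cauchy–Schwarz inequality gives $zz^\top\preceq\Omega$. We may therefore write

$$
\Sigma=I+zz^\top+\varepsilon Q,\qquad\|z\|^2\le\varepsilon,\quad0\preceq Q\preceq I,\quad Q\mathbf 1=0. \tag{4}
$$

Put $Z=z(S)\in[0,\sqrt{\varepsilon N}]$ and $T=\operatorname{tr}Q$.

If each trade joined bundle $a$ independently with probability $p_a$, then $Q(B_a,B_b)$ would have mean $T(p_a1\{a=b\}-p_ap_b)$. The next result comes close to all of these means at once.

**Proposition 4.2.** *There is a constant $C_1$ with the following property. Let $K$ be a power of two with $C_1(\log N)^{C_1}\le K\le N$, and put*

$$
\theta=\sqrt{\log N/\log K},\qquad p_a=K^{-1}(1-1/K)^{a-1}.
$$

*Given $r$ matrices of the form (4), there are disjoint sets $B_1,\dots,B_K\subseteq S$ such that, for each matrix,*

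$$
|B_a|=p_aN+O(1),\qquad z(B_a)=p_aZ+O(\sqrt\varepsilon), \tag{5}
$$

$$
Q(B_a,B_b)=T(p_a1\{a=b\}-p_ap_b)+\Delta_{ab}, \tag{6}
$$

*where $\Delta_{ab}=O(\theta)$ for $a\ne b$ and $\Delta_{aa}=O(K\theta)$.*

### 4.3. Verifying Submodularity

Without the error terms, the bundled covariance matrix would have the generalized exchangeable form $\operatorname{diag}(v)+\alpha vv^\top$. Such matrices are submodular by Proposition 2.6(i) of Ghamami and Glasserman (2019). We need to know how much error this property tolerates.

**Proposition 4.3.** *There is a constant $c_1\in(0,1)$ such that, if $K\sqrt\theta\le c_1\Lambda$, then the sets in Proposition 4.2, together with $B_0=S\setminus\bigcup_{a\ge1}B_a$, form a submodular bundling for each of the $r$ matrices.*

**Proof of Proposition 2.1(ii).** Put $\theta_0=\sqrt{2\log N/\log\Lambda}$, and let $K$ be the largest power of two not exceeding $c_1\Lambda/\sqrt{\theta_0}$. If $\Lambda\ge C(\log N)^C$ with $C$ large enough, then

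$$
N\ge K\ge\sqrt\Lambda\ge C_1(\log N)^{C_1}.
$$

In particular, $\theta\le\theta_0$. Propositions 4.2 and 4.3 now give a common submodular bundling with $K+1\ge c_1\Lambda/(2\sqrt{\theta_0})$ bundles. □

## 5. Concluding Remarks

The guarantee of two bundles cannot be improved for general covariance matrices. With a bounded condition number it can be raised to order $\sqrt N$, and no further. The guarantee deteriorates in proportion to $1/\kappa$ until $\kappa$ approaches $\sqrt N$.

A polylogarithmic gap remains when $\kappa=N^{1/2-o(1)}$. Our lower bound also concerns only the existence and number of bundles. The bundles are nearly proportional slices of the book, one of them holds a constant fraction of the trades, and we make no claim that they preserve the optimal allocation cost. The trade-off between that cost and submodularity is a natural subject for further work.

## Appendix A. Proofs for Section 3

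**Proof of Proposition 3.2.** The eigenvalue bounds follow from $0\preceq H_m\preceq2I$. Fix a submodular bundling, and write $n_a=|B_a|$.

(i) The entries of $\Sigma$ are nonnegative and the row sums of $H_N$ are at most 2. Therefore

$$
0\le\sigma^2(S)-\sigma^2(S\setminus B_a)\le(1+2\varepsilon)n_a\le5n_a.
$$

As $\sigma(S)\ge\sqrt N$, we get $0\le d_a\le5n_a/\sqrt N$. By (1), the hypothesis of Lemma 3.1 holds with $t=50/(\varepsilon N)$, and the bound follows.

(ii) Put $\rho=\varepsilon/(2N)$ and $\eta=\varepsilon/4$, and let $H$ be $H_m$ padded with zeros. Completing the square gives $\sigma^2(A)=y(A)^2+g(A)$, where

$$
y(A)=\sqrt\rho\,|A|+\frac1{2\sqrt\rho},\qquad g(A)=\eta H(A,A)-\frac1{4\rho}.
$$

Write $Y=y(S)$ and $G=g(S)$. The choice of $m$ ensures that $1/(4\rho)\le\eta m/2$, so $G\ge\eta m/2$.

Let $m_a=|B_a\cap\{1,\dots,m\}|$. Call a bundle *small* if $n_a\le N/2$ and $m_a\le m/16$. At most 16 bundles are not small. Removing a small bundle from $S$ lowers $y$ by $\beta_a=\sqrt\rho\,n_a\le Y/2$. It lowers $g$ by an amount between 0 and $4\eta m_a\le G/2$.

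On $[Y/2,Y]\times[G/2,G]$, the two partial derivatives of $\sqrt{y^2+g}$ are positive. They are at most $\lambda=(1+G/(2Y^2))^{-1/2}$ and $1/Y$, respectively. Hence

$$
0\le d_a\le\lambda\beta_a+u_a,\qquad u_a=4\eta m_a/Y.
$$

Put $\mu=1-\lambda^2=G/(2Y^2+G)$ and $s_a=\beta_a-\lambda u_a/\mu$. Since $\Sigma(B_a,B_b)=\beta_a\beta_b+\eta H(B_a,B_b)$, condition (1) implies, for distinct small bundles,

$$
\eta H(B_a,B_b)\le(\lambda\beta_a+u_a)(\lambda\beta_b+u_b)-\beta_a\beta_b=\frac{u_au_b}{\mu}-\mu s_as_b .
$$

If $m_a=m_b=0$, the right side is negative, which is impossible. So at most one small bundle has $m_a=0$.

Divide the other small bundles into two classes according to whether $s_a\ge0$. Within either class, $H(B_a,B_b)\le t\,m_am_b$, where

$$
t=\frac{16\eta}{\mu Y^2}=16\eta\left(\frac2G+\frac1{Y^2}\right)\le\frac{64}m+\frac8N\le\frac{72}m .
$$

Here we used $Y^2\ge\rho N^2$ and $m\le N$. Lemma 3.1, applied to the sets $B_a\cap\{1,\dots,m\}$, bounds the size of each class by $1+26\sqrt{72m}$. The total number of bundles is at most $17+2(1+26\sqrt{72m})\le19+442\sqrt m$. □

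## Appendix B. Proofs for Section 4

We use three known results. For a density $f$, let $V_u(f)$ denote the total variation of its distributional derivative in direction $u$.

**(F1)** (Guo et al. 2026, Corollary 2.3 and Lemma 2.4.) Suppose a bounded, open, convex set, symmetric about the origin, carries a probability density with $V_u(f)\le\beta\|u\|$ for all $u$. Then any finite family of vectors of norm at most $1/(3\beta)$ has a signed sum in that set. The cube $(-R,R)^d$ carries such a density with $\beta=\sqrt{2\pi}/R$.

**(F2)** (Cohen et al. 2015, Lemma 1, with coherence bound $1/2$.) If $A$ has at most $k$ rows, there is a diagonal matrix $D$ with entries in $[0,1]$, at most $2k$ of them different from 1, such that the orthogonal projection onto $\ker(AD)$ has all diagonal entries at least $1/2$.

**(F3)** (Minimax theorem.) Consider a family of continuous functions on a compact set. If every finite convex combination of them has minimum at most $s$, then there is a probability measure on the set under which every member has mean at most $s$.

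Call a random vector $h$ *light* if $\mathbb E\exp(a^\top h)\le C\exp(C\|a\|^2)$ for all $a$. The constant $C$ may change from line to line. For $\|a\|\le1$, lightness gives

$$
\mathbb P(|a^\top h|>s)\le Ce^{-s^2/C},\qquad \mathbb E(a^\top h)^2\le C.
$$

Lightness is preserved by adding a vector of norm at most 1, by adding a conditionally light vector, and by conditioning on an event of probability at least $1/2$.

After multiplication by an independent uniform sign, a light vector satisfies a bound of the form (3). For $\|a\|\ge1$, absorb the prefactor into the exponent. For $\|a\|<1$, use $\cosh(ts)-1\le t^2(\cosh s-1)$ with $t=\|a\|$.

### B.1. Proof of Proposition 4.1

For $x\in[-1,1]^n$, let $F(x)=\{i:|x_i|<1\}$. We prove the following statement by induction on $r\ge0$.

*For every $x^0\in[-1,1]^n$ there is a random sign vector $\chi$ such that $h=\chi-x^0$ is light, vanishes outside $F(x^0)$, and always satisfies $\|Wh\|_\infty\le C$ and $|h^\top M_jh|\le Cd$ for $j\le r$.*

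The proposition follows by taking $x^0=0$ and multiplying by a uniform sign.

**The case $r=0$.** Let $\gamma$ be the density of $N(0,100I_n)$. Let $\mathcal C$ be a bounded, open, symmetric convex set of $\gamma$-measure at least $1/2$. On any line, $\gamma1_{\mathcal C}$ is unimodal, so its variation is twice its supremum and is at most that of $\gamma$. The normalized restriction of $\gamma$ to $\mathcal C$ therefore has

$$
V_u\le2\sqrt{2/\pi}\,\|u\|/10\le\|u\|/6.
$$

The density on $(-16,16)^d$ from (F1) obeys the same bound, so their product has $\beta=\sqrt2/6$. Pad $W$ to $d$ rows and apply (F1) to the vectors $(e_i,We_i)$, which have norm at most $\sqrt2$. We obtain a sign vector $\chi\in\mathcal C$ with $\|W\chi\|_\infty\le16$.

The functions $x\mapsto\cosh(a^\top x)e^{-50\|a\|^2}$ are even and convex, and each has $\gamma$-mean 1. If $\Phi$ is a finite convex combination of them, Markov's inequality lets us take $\mathcal C$ to be $\{\Phi<3\}$ intersected with a large open ball. By (F3), there is a distribution on the sign vectors with $\|W\chi\|_\infty\le16$ under which each of these functions has mean at most 3. This distribution is light, and after symmetrization it satisfies (3). The same holds for every subset of the columns.

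For general $x^0$, first truncate its coordinates toward zero to multiples of $2^{-m}$, where $2^m\ge n$. This moves $x^0$ by at most 1 in the $\ell_1$ norm. For $\ell=m,\dots,1$, add $2^{-\ell}$ times a signing as above to the coordinates that are odd multiples of $2^{-\ell}$. Finally, sign the coordinates that equal zero. The discrepancy bounds and the conditional bounds (3) sum geometrically, which proves the case $r=0$.

**Directions for the inductive step.** Put $k=d+r$, $M_t=\sum_jt_jM_j$, and $q_j(x)=(x-x^0)^\top M_j(x-x^0)$. Define

$$
\mathcal P=\{x\in[-1,1]^n:\ W(x-x^0)=0,\ x_i=x^0_i\text{ for }i\notin F(x^0)\}.
$$

Let $\mathcal Z$ consist of those $x\in\mathcal P$ for which some $t$ with $\|t\|_1=1$ satisfies

$$
\|(M_t)_{F(x)}\|_*\le15k. \tag{B.1}
$$

The subscript denotes a principal submatrix. The set $\mathcal Z$ is closed, because $F(x)$ can only shrink in a limit and passing to a principal submatrix cannot increase $\|\cdot\|_*$.

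We claim that at each $x\in\mathcal P\setminus\mathcal Z$ there is a random vector $u$, taking finitely many values and supported on $F=F(x)$, such that

$$
Wu=0,\qquad(x-x^0)^\top M_ju=0,\qquad\mathbb E\,u^\top M_ju=0, \tag{B.2}
$$

$$
\mathbb E\|u\|^2>0,\qquad\mathbb E\,uu^\top\preceq4\operatorname{diag}(\mathbb Eu_1^2,\dots,\mathbb Eu_n^2). \tag{B.3}
$$

Restrict all matrices to $F$. Apply (F2) to the at most $k$ linear constraints in (B.2), obtaining $D$ and a projection $\Pi$. Put $M_t'=\Pi DM_tD\Pi$, and define $M_j'$ likewise.

The matrix $D\Pi-I$ has rank at most $3k$. Thus, for $\|t\|_1=1$, the difference $M_t'-M_t$ has rank at most $6k$ and norm at most 2. Since (B.1) fails, $\|M_t'\|_*>3k$. Also, $DM_jD$ has zero trace and $I-\Pi$ has rank at most $k$, so $|\operatorname{tr}M_j'|\le k$.

Consider the compact convex set

$$
\{(\operatorname{tr}(M_j'X))_{j\le r}:\ X=X^\top=\Pi X\Pi,\ \|X\|\le1/3\}.
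$$

Its support function at $t$ is $\|M_t'\|_*/3\ge k\|t\|_1$, so it contains $[-k,k]^r$. We can therefore choose such an $X$ with $\operatorname{tr}(M_j'(\Pi+X))=0$ for every $j$.

Let $u=D(\Pi+X)^{1/2}w$, where $w$ has independent uniform signs. Then (B.2) holds. Moreover, $\mathbb Euu^\top\preceq\frac43D^2$ and $\mathbb Eu_i^2\ge\frac23D_{ii}^2\Pi_{ii}\ge\frac13D_{ii}^2$. As $M_t'\ne0$ forces $D\ne0$, this proves (B.3).

**Reaching $\mathcal Z$ without error.** For $b\in(-1,1)^n$, define

$$
f_b(x)=\prod_i\left(\frac{1+b_ix_i}{1+b_ix_i^0}\right)^{1/4}.
$$

With $v_i=b_i/(1+b_ix_i)$, its second derivative in direction $u$ is

$$
f_b(x)\left[\frac{(v^\top u)^2}{16}-\frac14\sum_iv_i^2u_i^2\right],
$$

which has nonpositive mean by (B.3).

Let $\Phi$ be a finite convex combination of the $f_b$. For $s>0$, let $x_s$ minimize

$$
\Phi(x)-s\|x\|^2+s^{-1}\sum_jq_j(x)^2
$$

over $\mathcal P$. Suppose $x_s\notin\mathcal Z$, and take $u$ as above. Small moves along either $u$ or $-u$ are feasible. By (B.2), the second derivative of $q_j^2$ is $4q_j\,u^\top M_ju$, which has mean zero. The second derivative of the objective thus has negative mean, contradicting minimality. Hence $x_s\in\mathcal Z$.

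Comparison with $x^0$ gives $\Phi(x_s)+s^{-1}\sum_jq_j(x_s)^2\le1+sn$. Letting $s\to0$, we find a point with $\Phi\le1$ in the compact set

$$
\mathcal Z_0=\{x\in\mathcal Z:q_1(x)=\dots=q_r(x)=0\}.
$$

By (F3), there is a random $x^1\in\mathcal Z_0$ with $\mathbb Ef_b(x^1)\le1$ for all $b$.

Take $b_i=\tanh(4a_i)$. Convexity gives $e^{4a_ix_i}\le\cosh(4a_i)(1+b_ix_i)$ on $[-1,1]$. Hoeffding's lemma gives $\cosh(4a_i)(1+b_ix_i^0)\le e^{4a_ix_i^0+8a_i^2}$. Consequently,

$$
\mathbb E\exp(a^\top(x^1-x^0))\le e^{2\|a\|^2}.
$$

Move $x^1$ to a nearest point of a finite 1-net of $\mathcal Z_0$, so that it takes finitely many values. Since $d\ge\max\{1,\log n\}$, a union bound shows that, for a suitable $C'$, the event $\max_j\|M_j(x^1-x^0)\|_\infty\le C'd$ has probability at least $1/2$. Condition on this event. The vector $x^1-x^0$ remains light.

**Completing the signing.** Given $x^1$, choose $t$ as in (B.1) and an index $j_0$ with $|t_{j_0}|\ge1/r$. Append the $r$ rows $(x^1-x^0)^\top M_j/(C'd)$ to $W$, and divide the result by $\sqrt{r+1}$. Apply the induction hypothesis, starting from $x^1$, to the matrices $M_j$ with $j\ne j_0$.

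We obtain a light $h'=\chi-x^1$, supported on $F(x^1)$, with

$$
\|Wh'\|_\infty=O(1),\qquad (x^1-x^0)^\top M_jh'=O(d)\ \ (\text{all }j),\qquad h'^\top M_jh'=O(d)\ \ (j\ne j_0).
$$

Diagonalizing $(M_t)_{F(x^1)}$ and using (B.1) gives $\mathbb E[|h'^\top M_th'|\mid x^1]=O(d)$. By Markov's inequality, we may condition on $h'^\top M_th'=O(d)$ and retain lightness. Then $h'^\top M_{j_0}h'=O(d)$ as well. Since $q_j(x^1)=0$ and $W(x^1-x^0)=0$, the vector $h=(x^1-x^0)+h'$ has all the required properties. □

### B.2. Proof of Proposition 4.2

Write $K=2^L$ and $p=1/K$. For each of the $r$ matrices $Q$, let $M$ be $Q$ with its diagonal set to zero. Both $Q$ and its diagonal part lie between $0$ and $I$, so $\|M\|\le1$.

**The process.** We form the bundles in order. Let $S_b=S\setminus\bigcup_{a<b}B_a$. In round $b$ we construct sets

$$
S_b=A_0\supseteq A_1\supseteq\dots\supseteq A_L=B_b,
$$

and put $y_{b,\ell}=x_{A_\ell}-2^{-\ell}x_{S_b}$ and $y_b=y_{b,L}$.

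At step $\ell$, form a matrix with the following rows for each of the $r$ decompositions (4), restricted to the coordinates in $A_{\ell-1}$:

$$
\mathbf 1,\qquad z/\sqrt\varepsilon,\qquad(Q_{ii})_i,\qquad My_{b,\ell-1}/K,\qquad Qy_a/\theta\quad(a<b). \tag{B.4}
$$

Divide by the largest column norm to obtain $W$. Apply Proposition 4.1 to $W$ and the principal submatrices of the matrices $M$, with $d=r(K+3)$. Extend the resulting $\chi$ by zeros, and set $A_\ell=\{i:\chi_i=1\}$. If $A_{\ell-1}$ is empty, take $\chi=0$. In either case,

$$
y_{b,\ell}=(y_{b,\ell-1}+\chi)/2. \tag{B.5}
$$

The process is always defined, and (3) holds at every step conditionally on the past.

**Bounding the column norms.** We show that, with positive probability, all $r$ matrices satisfy

$$
\max_{b,\ell}\|My_{b,\ell}\|_\infty\le K,\qquad\max_i\sum_b(Qy_b)_i^2=O(\theta^2). \tag{B.6}
$$

By (B.5), each $y_{b,\ell}$ satisfies (3). The first bound therefore fails with probability at most $2rN^3e^{-K^2/(4c_0)}$.

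For the second, fix a row $v$ of $Q$, so that $\|v\|\le1$, and put $\alpha=1/(16c_0)$. Write $v=v'+v''$, where $v'$ keeps the entries exceeding $K^{-\alpha}$ in absolute value. Then $v'$ has at most $K^{2\alpha}$ nonzero entries, and $\|v'\|_1\le K^\alpha$.

*Large entries.* By (3), a given set of $t$ indices survives one step with conditional probability at most $e^{-t/(4c_0)}$. It is therefore contained in $B_b$ with probability at most $K^{-4\alpha t}$. Take $t=\lceil3\theta^2/\alpha\rceil$. The probability that $B_b$ contains $t$ indices from the support of $v'$ is at most $K^{-2\alpha t}\le N^{-6}$. If this happens for no $b$, then the Cauchy–Schwarz inequality and disjointness of the bundles give

$$
\sum_b(v'^\top y_b)^2\le2t\sum_b\sum_{i\in B_b}v_i^2+2Kp^2K^{2\alpha}\le2t+2.
$$

*Small entries.* Let $\psi(s)=s/2+c_0s^2/4$. Since $x_{A_\ell}=(x_{A_{\ell-1}}+\chi)/2$, (3) gives

$$
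\mathbb E[\exp(a^\top x_{A_\ell})\mid\text{past}]\le\exp\Big(\sum_{i\in A_{\ell-1}}\psi(a_i)\Big).
$$

Put $g(s)=s+2c_0s^2$. For $|s|\le1/(4c_0)$ we have $|\psi(s)|\le9|s|/16$, and hence $g(\psi(s))\le g(s)/2$. As $s\le g(s)$, the $L$th iterate of $\psi$ is at most $g(s)/K$ on this interval. Iterating over the steps of round $b$, we obtain

$$
\mathbb E[\exp(a^\top y_b)\mid\text{earlier rounds}]\le\exp(2c_0\|a\|^2/K)\qquad\text{if }\|a\|_\infty\le1/(4c_0).
$$

Let $\xi_b=v''^\top y_b$, and take $a=\lambda v''$. Letting $\lambda\to0$ shows that the conditional second moment of $\xi_b$ is at most $4c_0/K$. Taking $\lambda=\pm K^\alpha/(4c_0)$ shows that

$$
\mathbb P(|\xi_b|>K^{-\alpha/2})\le3\exp(-K^{\alpha/2}/(4c_0)).
$$

Put $\nu_b=\min\{1,K^\alpha\xi_b^2\}$. Because $e^{\nu_b}\le1+2\nu_b$, the conditional mean of $e^{\nu_b}$ is at most $\exp(8c_0K^{\alpha-1})$. Thus

$$
\mathbb P\Big(\sum_b\nu_b>(8c_0+1)K^\alpha\Big)\le\exp(-K^\alpha).
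$$

Outside these events, $\sum_b\xi_b^2\le8c_0+1$.

Sum the failure probabilities over the $rN$ rows and the $K$ rounds. The total is less than 1 when $N\ge K\ge C_1(\log N)^{C_1}$ and $C_1$ is large enough. This proves (B.6).

**The resulting bundles.** Fix an outcome satisfying (B.6). All column norms in (B.4) are then $O(1)$. Proposition 4.1 and (B.5) give

$$
\mathbf 1^\top y_b=O(1),\quad z^\top y_b=O(\sqrt\varepsilon),\quad\sum_iQ_{ii}(y_b)_i=O(1),\quad y_a^\top Qy_b=O(\theta)\ \ (a\ne b).
$$

They also give $y_{b,\ell}^\top My_{b,\ell}=\frac14y_{b,\ell-1}^\top My_{b,\ell-1}+O(K)$, so $y_b^\top My_b=O(K)$.

From $x_{B_b}=y_b+px_{S_b}$ and $x_{S_{b+1}}=(1-p)x_{S_b}-y_b$, we get

$$
x_{B_b}=p_b\mathbf 1+\sum_{a}\Gamma_{ba}y_a, \tag{B.7}
$$

where $\Gamma$ is lower triangular, $\Gamma_{bb}=1$, and $\Gamma_{ba}=-p(1-p)^{b-1-a}$ for $a<b$. Its absolute row sums are at most 2. This proves (5), and also shows that $\sum_{i\in B_b}Q_{ii}=p_bT+O(1)$.

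The entrywise square of $y_b$ equals $(1-p)x_{B_b}-py_b$. Hence

$$
y_a^\top Qy_b=T(1-p)p_b1\{a=b\}+\Delta'_{ab},
$$

where $\Delta'$ is $O(\theta)$ off the diagonal and $O(K)$ on it.

We next use the identity

$$
\Gamma\operatorname{diag}((1-p)p_b)\,\Gamma^\top=(p_a1\{a=b\}-p_ap_b)_{a,b}.
$$

To verify it, consider a single item that, while unassigned, joins each successive bundle with probability $p$. Its indicators satisfy (B.7), and its variables $y_b$ are martingale differences with variances $(1-p)p_b$. Both sides are therefore the covariance matrix of its indicators.

Because $Q\mathbf 1=0$, (6) now holds with $\Delta=\Gamma\Delta'\Gamma^\top$. The off-diagonal part of $\Delta'$ contributes $O(\theta)$ to each entry. The diagonal part contributes $O(K\sum_c|\Gamma_{ac}\Gamma_{bc}|)$, which is $O(1)$ for $a\ne b$ and $O(K)$ for $a=b$. □

### B.3. Proof of Proposition 4.3

Fix one of the matrices, and put $e=K+\varepsilon K^2\theta$. The hypothesis gives $K\le c_1N$ and $\kappa\varepsilon K^2\theta\le c_1^2N$. Therefore

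$$
e\le2c_1N,\qquad Z^2e\le\varepsilon Ne\le2c_1^2N^2. \tag{B.8}
$$

Let $p_0=(1-1/K)^K\ge1/4$, and use (6) to define $\Delta_{ab}$ also when an index is zero. Since $Q\mathbf 1=0$ and $\sum_{a=0}^Kp_a=1$, the rows of $\Delta$ sum to zero. Thus $\Delta_{a0}=O(K\theta)$ for $a\ge1$, and $\Delta_{00}=O(K^2\theta)$. Similarly, $|B_0|=p_0N+O(K)$ and $z(B_0)=p_0Z+O(K\sqrt\varepsilon)$. For small $c_1$, all $K+1$ sets are nonempty.

Write $n_a=|B_a|$ and $\zeta_a=z(B_a)$. Replace index 0 by $K$ formal copies. Divide $p_0$, $n_0$, $\zeta_0$, and each $\Delta_{a0}$ equally among the copies, and divide $\Delta_{00}$ equally among the $K^2$ ordered pairs of copies. We now have $2K$ indices. They satisfy the error bounds of Proposition 4.2, with $1/(4K)\le p_a\le1/K$ and $\sum_ap_a=1$.

For $x\in[0,1]^{2K}$, put $t=\sum_ap_ax_a$. With $\tau=\varepsilon T$, define $G(x)=(\zeta^\top x)^2+U(x)$, where

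$$
U(x)=\sum_an_ax_a+\tau(t-t^2)+\varepsilon\Big(\sum_a\Delta_{aa}x_a+\sum_{a\ne b}\Delta_{ab}x_ax_b\Big).
$$

The vertices at which all copies have equal coordinates form a sublattice. On it, $G$ is the variance of the corresponding union of bundles. By continuity, it suffices to show that, away from the origin, $G$ is positive and the mixed partial derivatives of $\sqrt G$ are negative.

Fix $x\ne0$ and $a\ne b$, and put $V=N+\tau$. Using $\sum_cx_c\le4Kt$, we find

$$
\begin{aligned}
h&:=U/t=V-\tau t+O(e),\\
h_a&:=\partial_aU/p_a=V-2\tau t+O(e),\\
h_{ab}&:=\partial_a\partial_bU/(p_ap_b)=-2\tau+O(e).
\end{aligned}
$$

In particular, $G\ge t(N-O(e))>0$ for small $c_1$. Also, both $w_a=\zeta_a/p_a$ and $w=\zeta^\top x/t$ equal $Z+O(\sqrt e)$. Direct expansion gives

$$
\frac{\partial_aG\,\partial_bG-2G\,\partial_a\partial_bG}{p_ap_b}
=[h_ah_b-2thh_{ab}]+2t\,[w(w_ah_b+w_bh_a)-2hw_aw_b-tw^2h_{ab}].
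$$

Substitute the main terms of $h$, $h_a$, $h_b$, and $h_{ab}$. The first bracket becomes exactly $V^2$. The second becomes

$$
V\{w_a(w-w_b)+w_b(w-w_a)\}+2\tau t(w-w_a)(w-w_b)=O(VZ\sqrt e+Ve).
$$

The omitted errors contribute $O(Ve+e^2+Z^2e)$. By (B.8) and $V\ge N$, the whole expression equals $V^2(1+O(c_1))$, which is positive for small $c_1$. Hence

$$
\partial_a\partial_b\sqrt G=\frac{2G\,\partial_a\partial_bG-\partial_aG\,\partial_bG}{4G^{3/2}}<0. \qquad\square
$$
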